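# The Order-Preserving Submatrix Problem with a Fixed Pattern and Few Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trapp and Prokopyev proved that finding a submatrix whose rows follow a fixed up–down pattern $w$ is NP-complete. Their reduction uses many rows and many tied entries. We determine how many rows are needed for matrices without ties and patterns computable in polynomial time. Let $t_w(n)$ count the changes of direction of $w$ over $n$ columns. If $t_w(n)\ge n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then the problem is NP-complete with only two rows. More generally, let $r(n)\ge2$ be a nondecreasing, polynomial-time computable bound on the number of rows. The problem is NP-complete whenever $r(n)+t_w(n)\ge n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$. This condition is also necessary, unless SAT can be solved in subexponential time for infinitely many input lengths.

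*Key words:* biclustering; order-preserving submatrix; computational complexity; two-dimensional orders

---

## 1 Introduction

Let $A=(a_{ij})_{m\times n}$ be a data matrix with features as rows and samples as columns. An *order-preserving submatrix* (OPSM), in the sense of Ben-Dor et al. [1], consists of a set of rows and a sequence of columns along which each of these rows increases. Only comparisons within rows matter, so the data are usually replaced by their ranks. We call $A$ a *rank matrix* if each row is a permutation of $1,\dots,n$.

Trapp and Prokopyev [11] generalized the increasing order to an arbitrary sequence of rises and falls.

**Definition 1** *A pattern is an infinite sequence $w=w_1w_2\cdots$ of signs $+$ and $-$ whose first $N$ terms can be computed in time polynomial in $N$. Row $i$ follows $w$ on distinct columns $s_1,\dots,s_\ell$ if*

$$w_j\,(a_{i,s_{j+1}}-a_{i,s_j})>0,\qquad j=1,\dots,\ell-1. \tag{1}$$

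*We write $t_w(n)$ for the number of indices $j\le n-2$ with $w_j\ne w_{j+1}$.*

The computability requirement allows (1) to be checked in polynomial time.

The search for a submatrix of prescribed size is NP-complete for the increasing pattern [1], and in fact for every pattern [11]. Both reductions start from a biclique problem and need an unbounded number of rows. For the increasing pattern, a fixed number of rows makes the problem polynomial [11]. Later work includes approximation algorithms for the deletion version of OPSM, due to Hochbaum and Levin [6]. We know of no earlier hardness result for a fixed pattern and a bounded number of rows.

With two rows, the columns form a two-dimensional partial order, and we seek a path with a prescribed orientation in its comparability graph. If the orientation is ignored, a Hamiltonian path can be found in polynomial time (Damaschke et al. [3]). The closest hardness result is that of Jansen [7] on partitioning such an order into short chains. We use it for patterns with many long monotone stretches. Other patterns, such as $+-+-\cdots$, need a different construction.

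In this paper we show that two rows suffice for NP-completeness for *every* pattern with polynomially many changes of direction, periodic or not. This is part of a classification covering all patterns and row bounds, whose converse half rests on a complexity hypothesis. Section 2 states the classification and reduces it to the two-row case. Section 3 treats that case, first for long runs (Section 3.1) and then for short runs (Section 3.2).

## 2 Computational Complexity Results

For a fixed pattern $w$, the $w$-OPSM problem is the following.

**Instance:** An $m\times n$ matrix $A$ and positive integers $k\le m$, $\ell\le n$.

**Question:** Are there $k$ rows that follow $w$ on a common sequence of $\ell$ distinct columns?

**Theorem 1** *[11] For each pattern $w$, the $w$-OPSM problem is NP-complete.*

A *word* is a finite sequence of signs, and a *factor* is a string of consecutive letters. A word with $q$ letters has $q+1$ *positions*, with one letter between each two consecutive positions. A *run* is a maximal constant factor, and its length is its number of letters. A position between two runs is a *turn*. It is either a *peak* ($+-$) or a *valley* ($-+$).

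A set of rows orders the columns partially: one column is below another if it is smaller in all these rows. The columns at the positions of a run must form a chain. Conversely, a chain can be arranged to follow any pattern, by taking the smallest unused element before each $+$ and the largest before each $-$. In particular, the problem is trivial for rank matrices with one row.

We begin with an algorithm in the spirit of the disjoint paths method of Fortune et al. [4].

**Proposition 1** *The $w$-OPSM problem can be solved in time $2^m n^{O(t_w(\ell)+1)}$ times a polynomial in the input size.*

**Proof.** Assume $\ell\ge2$ and put $t=t_w(\ell)$. Enumerate the sets of $k$ rows, and the assignments of distinct columns to the $t$ turns and the two end positions. Scan the other columns in a linear extension of the column order. Each is discarded or appended to one of the $t+1$ runs, which we build upwards from their lower ends. For each run it suffices to store its current size and its highest column, so there are $n^{O(t+1)}$ states. Accept if every run has the required number of inner columns and its highest column is below its prescribed upper end. ■

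A *row bound* is a nondecreasing integer function $r(n)\ge2$ computable in time polynomial in $n$. Let $w$-OPSM$[r]$ be the restriction of $w$-OPSM to rank matrices with $m\le r(n)$. The following hypothesis is used only in part (c) of the main theorem.

**(H)** There is $\delta>0$ such that no algorithm for SAT has worst-case running time at most $2^{s^\delta}$ for infinitely many input lengths $s$.

**Theorem 2** *Let $w$ be a pattern and $r$ a row bound.*

*(a) If $t_w(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then $w$-OPSM is NP-complete for rank matrices with $m=k=2$ and $\ell=n$.*

*(b) The problem $w$-OPSM$[r]$ is NP-complete if*

$$r(n)+t_w(n)\ge n^\varepsilon\quad\text{for some }\varepsilon>0\text{ and all large }n. \tag{2}$$

*(c) If (2) fails and (H) holds, then $w$-OPSM$[r]$ is not NP-hard.*

Taking $r(n)=n+1$ in (b) gives Theorem 1 without ties. Part (a) and Proposition 1 also give the following dichotomy, since rows can be duplicated.

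**Corollary 1** *Let $w$ be eventually periodic and fix $m\ge2$. On rank matrices with $m$ rows, $w$-OPSM is polynomially solvable if $w$ is eventually constant, and NP-complete otherwise.*

Theorem 2 rests on two reductions. The first handles patterns with few turns. It borrows the device of selecting $\binom K2$ edges on $K$ vertices from the hardness proof for balanced bicliques [8].

**Proposition 2** *Let $(V,E)$ be a graph, $4\le K<|V|$ and $\binom K2\le|E|$. Suppose that $n=D|V|$ for an integer $D>|V|(t_w(n)+1)$. In time polynomial in $n$ one can construct a $w$-OPSM instance, on an $|E|\times n$ rank matrix, that is feasible if and only if the graph has a $K$-clique.*

**Proof.** Divide the columns into consecutive groups of size $D$, one for each vertex. The row of an edge is $1,\dots,n$ with the groups of its two ends each reversed. Put $k=\binom K2$ and $\ell=D(|V|-K)$. In the rows of a $K$-clique, the groups of the other vertices form a chain of size $\ell$, which gives a solution.

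Conversely, consider a solution. Call a vertex *mixed* if it lies on some but not all of the selected edges. Its group is an antichain, and so contributes at most one column to each run. If there were more than $K$ mixed vertices, the solution would have at most

$$D(|V|-K-1)+|V|(t_w(n)+1)<\ell$$

columns. Hence at most $K$ vertices are mixed. No vertex lies on all selected edges, since their $k>K$ other ends would be mixed. The $\binom K2$ selected edges therefore span at most $K$ vertices, and form a clique. ■

The second reduction is proved in Section 3.

**Proposition 3** *There is a polynomial $T$ with the following property for every pattern $w$. Given a formula $\varphi$ of length $s$ and an integer $N$ with $t_w(N)\ge T(s)$, one can construct, in time polynomial in $s+N$, a two-row rank matrix such that $\varphi$ is satisfiable if and only if both rows follow $w$ on some ordering of all the columns.*

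**Proof of Theorem 2.** Membership in NP is clear. For (a), apply Proposition 3 with a sufficiently large $N$ of order $T(s)^{1/\varepsilon}$.

For (b), transform $\varphi$ into an equivalent clique instance as in Proposition 2. Choose a polynomially bounded $D>|V|(T(s)+1)$ so large that $n=D|V|$ satisfies $r(n)+t_w(n)\ge T(s)+|E|$. If $t_w(n)\ge T(s)$, use Proposition 3. Otherwise $|E|\le r(n)$, and Proposition 2 applies.

For (c), suppose that SAT reduces to $w$-OPSM$[r]$ in time $s^c$ for large $s$. Fix $\delta>0$ and put $\varepsilon=\delta/(2c)$. Infinitely many $n$ satisfy $r(n)+t_w(n)<n^\varepsilon$. For such $n$, formulas of length $s=\lfloor n^{1/c}\rfloor$ yield instances with at most $n$ columns. Since $r$ and $t_w$ are nondecreasing, Proposition 1 decides these formulas in time $2^{O(n^\varepsilon\log n)}$. This is at most $2^{s^\delta}$ for large $n$, contrary to (H). ■

## 3 Reductions for Two Rows

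A partial order is *two-dimensional* if it is the intersection of two linear orders. These are exactly the column orders of two-row rank matrices. The class is closed under disjoint union and under placing one order entirely above another, and the required linear orders are obtained by concatenation.

A *$w$-listing* of a partial order is an ordering $s_1,\dots,s_n$ of all its elements with $s_j<s_{j+1}$ when $w_j=+$ and $s_j>s_{j+1}$ when $w_j=-$. Our task is to encode satisfiability by the existence of a $w$-listing.

### 3.1 Patterns with Many Long Runs

Jansen [7] proved that it is NP-complete to decide whether a permutation graph can be partitioned into at most $M$ independent sets of size at most six. These sets are the chains of a two-dimensional order. Adding a chain above the whole order, we obtain the following NP-complete problem.

**Instance:** A two-dimensional order $J$ with $6M$ elements, given by two linear orders.

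**Question:** Can $J$ be partitioned into $M$ chains of size six?

**Lemma 1** *Suppose that $w_1\cdots w_{N-1}$ has at least $M(6M+1)$ runs of length at least 8. In time polynomial in $N$ one can construct a two-dimensional order that has a $w$-listing if and only if $J$ has such a partition.*

**Proof.** Select $M$ of these runs whose lengths $q_1,\dots,q_M$ are congruent modulo $6M+1$. Above $J$, place a disjoint union of chains of sizes $q_i-7$. Take the disjoint union of the result with a chain of size $q-1$ for each unselected run of length $q\ge2$. Call all the added chains *auxiliary*, and call the order built so far the *middle*.

Above the middle place an antichain with one element for each position that is the upper end of a run. Below it place an antichain for the lower ends. The order now has $N$ elements. A partition of $J$ gives a $w$-listing, since each selected run can be filled with six elements of $J$ and its auxiliary chain.

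Conversely, in a $w$-listing the top antichain must occupy exactly the upper ends of the runs, and the bottom antichain exactly the lower ends. The interiors of the runs partition the middle into as many nonempty chains as there are auxiliary chains. A part meets at most one auxiliary chain, so each part contains exactly one of them in full.

The auxiliary chain of an unselected run is incomparable with $J$, and is therefore a part by itself. After cancelling these sizes, the other parts have sizes $q_1-1,\dots,q_M-1$ in some order. If the part containing the $i$-th selected auxiliary chain has $c_i$ elements of $J$, then $q_i-7+c_i=q_j-1$ for some $j$. Thus $c_i\equiv6\pmod{6M+1}$, and $0\le c_i\le6M$ gives $c_i=6$. ■

### 3.2 Patterns with Many Short Runs

We pass from satisfiability to a selection problem on a line, and from there to a routing problem. Neither depends on $w$. We then find a repeated factor of $w$ that allows the routing problem to be represented by two rows.

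#### 3.2.1 A Selection Problem

**Instance:** Points on a line, divided into *cells* of two or three consecutive points. Each of two *sides*, upper and lower, has a family of sets called *requests*, of two kinds:

- One *cell request* for each cell. For a two-point cell it is the whole cell. For a three-point cell it is a subset containing the middle point.
- *Links* $\{i,j\}$, where $i$ is the last point of a cell and $j$ is the first point of a later cell. The links of one side are pairwise disjoint, and no two of them satisfy $i<i'<j<j'$.

**Question:** Can a representative be chosen from each request so that requests of the same side have different representatives, and the two requests of each cell have different representatives?

**Lemma 2** *The selection problem is NP-hard.*

**Proof.** Satisfiability is NP-complete for formulas with a planar incidence graph in which every clause has two or three literals, and every variable occurs twice with one sign and once with the other [2, 10]. A planar graph can be drawn in polynomial time, without edge crossings, so that its vertices lie on a line and each edge crosses the line at most once [9]. The line cuts the edges into upper and lower arcs.

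An arc leaves a vertex through one of four *corners*, according to whether it is upper or lower and whether its other end is to the left or to the right. Within a small disc around the vertex we can reroute its edges through any distinct corners that respect their cyclic order. To do so, draw a short arc for each desired corner, and join the tips to the old edges through the surrounding annulus. This adds boundedly many crossings with the line. At each variable, give the two occurrences of equal sign diagonally opposite corners.

Replace each variable by a two-point cell. Replace each clause, and each crossing with the line, by a three-point cell. Each arc becomes a link of its side. A request of a three-point cell consists of the middle point and those end points of the cell that lie in a link of that side.

A corner is now an end point of a cell together with a side. Say that the cell *keeps* the corner if that point represents its request on that side. A variable cell keeps one of the two diagonal pairs of corners. A three-point cell must keep a corner carrying a link, and it can keep any one such corner alone.

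Given a selection, declare a literal true if its variable cell does not keep its corners. This is a truth assignment. Each clause keeps a corner, whose link must be represented by its other end. If that end belongs to a crossing cell, this cell must keep the corner of its other link. Continuing along the edge, we reach a variable cell that does not keep the corresponding corner. So the clause has a true literal.

Given a satisfying assignment, let each variable keep the diagonal of its false literal, and let each clause keep the corner of one true literal. Along the edges of these chosen occurrences, represent each link by its end nearer the variable. Along all other edges, use the end nearer the clause. Each crossing cell keeps the linked corner left free. This is a valid selection. ■

#### 3.2.2 Networks and Tours

A *network* consists of *pieces* arranged on a line, together with *connectors*. Each piece has an entry port and an exit port, and each port is upper or lower according to the type of the piece:

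| Type | $Z$ | $U$ | $L$ | filler |
|---|---|---|---|---|
| Entry | lower | upper | lower | upper |
| Exit | upper | upper | lower | lower |

Two fillers are *terminal*: the initial one has no entry and the final one has no exit. Each connector is upper or lower and *covers* an interval of pieces.

A *tour* is an alternating sequence of all pieces and all connectors, from one terminal to the other. It passes through each nonterminal piece from one port to the other, in either direction. Each connector must join two ports of its own side, on pieces that it covers.

A *schedule* is a sequence

$$G_0\,Y_1\,G_1\,Y_2\cdots Y_Q\,G_Q,\qquad Y_i\in\{Z,\ LZ,\ ZU,\ LZU\}, \tag{3}$$

which names every filler once, with $G_0$ initial and $G_Q$ final, and has one letter $Z$, $U$ or $L$ for each piece of that type. A tour is *regular* if it passes through all pieces from entry to exit, in an order agreeing with the schedule. Thus the place of each filler is fixed, while other pieces of equal type may be exchanged. This is what will allow the fillers to carry arbitrary parts of $w$.

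**Lemma 3** *From a selection instance one can construct in polynomial time a network and a schedule such that:*

*(i) each terminal is covered by just one connector, which has the side of its port;*

*(ii) if the instance is feasible, there is a regular tour;*

*(iii) if there is any tour, the instance is feasible.*

**Proof.** On each side, the links join the cells into chains, which we call *blocks*. A single cell may be a block. Two blocks of the same side either occupy disjoint intervals, or one lies between the ends of a link of the other. The *parent* of a block is the block of the innermost such link, if there is one.

Give a cell with $h$ points $h-1$ *routes*. On each side, a route belongs to the block of its cell and to all ancestors of that block. Let $d(P)$ be the number of routes belonging to $P$. The network is built as follows, with all intervals understood in the final arrangement.

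a) Replace each point by a $Z$ piece, and insert a filler after the first point of each cell. For each cell request add a connector of its side, covering this filler and the points of the request.

b) Just before the first cell of each block $P$, insert its *dock*. This consists of $d(P)$ pieces of type $Z$, called *relays*, followed by $d(P)$ fillers. Each route of $P$ owns one relay and one filler. Add $d(P)$ connectors of the side opposite to $P$, covering exactly the dock. Two docks preceding the same cell are placed one after the other.

c) Let $\{i,j\}$ be a link of $P$, and let $z_1,\dots,z_h$ be, in order, the relays of children of $P$ between $i$ and $j$. Replace the link by the *short links* $\{i,z_1\},\{z_1,z_2\},\dots,\{z_h,j\}$. If $h=0$, the link itself is short.

d) For each upper short link, insert a $U$ piece just after its left end, and add an upper connector covering the interval between its ends, inclusive. If an upper block $P$ has $e(P)$ short links, append $d(P)-e(P)$ *spare* $U$ pieces to its dock. Add $2d(P)-e(P)$ upper connectors covering the *span* of $P$, which extends from the first filler of its dock to the last point of its last cell. Treat the lower side in the same way, with $L$ pieces and lower connectors.

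e) Let $R$ be the total number of routes. Append $R-1$ fillers, and add $R-1$ connectors of each side covering all pieces so far. Put the initial filler at the far left and the final filler at the far right. Add a lower connector covering all but the final filler, and an upper connector covering all but the initial one.

If $P$ has $c(P)$ cells, then $e(P)=c(P)-1+\sum d(P')<d(P)$, where the sum is over its children. So step d) is possible. The size is polynomial and (i) holds.

*The schedule.* Write $G$ for a filler. A route belonging to $\alpha$ lower and $\beta$ upper blocks is assigned the sequence

$$Z\,(G\,L\,Z)^{\alpha}\,[G\,Z]\,(U\,G\,Z)^{\beta}. \tag{4}$$

The bracketed part is present only for the first route of a cell, and contains the filler of that cell. The other fillers are the route's own dock fillers, first in the lower blocks from outermost to innermost, then in the upper blocks from innermost to outermost. Concatenate these sequences in a fixed order, separated and enclosed by the fillers of step e). The result has the form (3).

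*Proof of (ii).* Take a valid selection. If a link is represented by its left end, represent all its short links by their left ends; otherwise use their right ends.

Let $a$ and $b$ be the upper and lower representatives of a cell. Its first route passes through $a$, the upper cell connector, the cell filler, the lower cell connector and $b$. Its second route, if any, passes through the remaining point.

Extend the routes forwards through the upper blocks, treating children before parents. When $P$ is reached, its $d(P)$ routes end at the exits of distinct $Z$ pieces. These are the relays of its children and the points of its cells other than the upper cell representatives. They include the representatives of all short links of $P$.

A route ending at such a representative continues through the connector and the $U$ piece of that short link. Each other route takes a span connector and a spare $U$ piece. Every route then takes a span connector, its own dock filler, a dock connector and its own relay. This uses exactly $2d(P)-e(P)$ span connectors.

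Extend the routes backwards through the lower blocks in the same way. Each route now agrees with (4), and step e) joins them into a regular tour.

*Proof of (iii).* Fix a tour. It uses every port exactly once. We argue for the upper side, the lower side being symmetric.

The dock of a lower block $P$ contains $2d(P)$ upper ports. Its $d(P)$ dock connectors must use all of them.

Now let $P$ be an upper block. Its *own ports* are the upper ports of its cells (including their fillers), of the relays of its children, of its $U$ pieces and of its dock fillers. The cells and relays supply $2c(P)+d(P)$ ports, the $U$ pieces supply $2d(P)$, and the dock fillers supply $d(P)$. Its *own connectors* are its upper cell, short-link and span connectors. There are $c(P)+2d(P)$ of these, which is exactly half the number of own ports.

All own connectors cover subintervals of the span. Any upper port in the span that is not an own port belongs to a lower dock or is an own port of a descendant. By induction from the innermost blocks, those ports are used by other connectors. Hence the own connectors of $P$ use exactly its own ports.

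It follows that the connector of a short link can use only the upper ports of its two ends and the two ports of its $U$ piece. It cannot use both ports of that piece, since a tour contains no cycle. So it uses an end of the short link. If an original link $\{i,j\}$ was subdivided by $h$ relays, one of its $h+1$ connectors must therefore use $i$ or $j$. Choose that point as the representative.

Finally, the two connectors of a cell join different pairs of pieces, again because there is no cycle. Deleting the cell filler from both pairs leaves two nonempty sets of points, which are not the same singleton. Choose different representatives from them. On each side all representatives are distinct, because a $Z$ piece has only one port on that side. ■

#### 3.2.3 Templates

Upper connectors will be placed at peaks of $w$ and lower connectors at valleys. The difficulty is that a connector will be comparable with every element of the pieces it covers. Only the pattern can stop it from using a port of the wrong side, so the turns must be chosen with care.

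For a word $v$, let $v^*$ be its reversal with all signs changed. This is the word obtained by traversing the same columns backwards.

Read the runs on one side of a turn, moving away from it. If the first has length at least 2, that run is the *arm* on this side, and the arm is *straight*. Otherwise the arm consists of the first two runs and is *bent*. The length of the second run is then its *key*.

**Definition 2** *A template is a word $u$ with runs of length at most 7 and four marked turns, in the order valley, valley, peak, peak, for which there are a finite set $\mathcal W=\mathcal W^*$ of words and a bound $c\ge0$ on their lengths such that:*

*(T1) no word of $\mathcal W$ occurs in $u$;*

*(T2) the marks divide $u$ into five parts of at least $c+20$ letters each;*

*(T3) no two keys of bent arms at marked turns differ by exactly one;*

*(T4) in each such bent arm, changing the letter next to the marked turn creates an occurrence of a word of $\mathcal W$ lying entirely on that side of the turn.*

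**Lemma 4** *There is an absolute constant $C$ such that every word of length $C$ with runs of length at most 7 has a template as a factor.*

**Proof.** Otherwise König's lemma gives an infinite word with runs of length at most 7 and no template as a factor. Apply Birkhoff's recurrence theorem to the closure of its shifts (see [5, Chapter 1]). We obtain an infinite word $x$ with the same two properties in which every factor occurs infinitely often.

We find a factor of $x$ with a marked peak, a factor with a marked valley, and a set $\mathcal W=\mathcal W^*$ of non-factors, such that (T3) and (T4) hold at every occurrence. Four sufficiently separated occurrences then lie in a template, which is a contradiction.

*Case 1: $x$ alternates.* Mark any peak and any valley. All keys are 1, and we take $\mathcal W=\{++,--\}$.

*Case 2: both $++$ and $--$ occur.* Among the runs of length at least 2, some ascending one is followed next by a descending one. So $x$ has a factor

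$$++\,(-+)^p\,--.$$

Take $p\ge0$ minimal and mark the peak after the initial $++$. Its left arm is straight, and so is its right arm if $p=0$. If $p\ge1$, the right arm has key 1. Changing its first letter creates $++(-+)^{p-1}--$, which is a non-factor and is fixed by $*$. Put this word in $\mathcal W$. Obtain the valley in the same way with the signs exchanged. All keys are 1.

*Case 3: exactly one of $++$ and $--$ occurs.* By symmetry assume that it is $++$. Let $b\ge2$ be the greatest run length. Consider a run of length $b$ and the nearest runs of length at least 2 on either side. They give factors

$$++\,(-+)^p\,-\,+^b\qquad\text{and}\qquad +^b\,-\,(+-)^q\,++.$$

Take $p,q\ge0$ minimal. Mark the peak after the initial $++$ of the first factor and the valley before the final $++$ of the second. Each has one straight and one bent arm.

If $p=0$, the key at the peak is $b$, and the change in (T4) creates $+^{b+1}$. If $p\ge1$, the key is 1, and the change creates the first factor with $p-1$ in place of $p$. The same holds at the valley, with $q$ and the second factor. The created words are non-factors. So are their images under $*$, which contain $--$. These words form $\mathcal W$.

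All keys lie in $\{1,b\}$, so (T3) holds if $b\ge3$. If $b=2$, the two displayed families of words coincide. Then $p=q$ and the two keys are equal. ■

Only finitely many words have length $C$. A template for each, with its marks, can therefore be stored in the reduction.

#### 3.2.4 Construction of the Matrix

**Lemma 5** *Take the network and schedule (3) of Lemma 3. Suppose that $Q$ disjoint copies of a template $u$ are given in $w_1\cdots w_{N-1}$. In polynomial time one can construct a two-dimensional order that has a $w$-listing if and only if the selection instance is feasible.*

**Proof.** Associate the three gaps between consecutive marks of $u$ with $L$, $Z$ and $U$, in this order. In the $i$-th copy of $u$, call the marks bounding the gaps of $Y_i$ *cuts*. If $a$ positions precede the first cut, choose $n\le2N$ so that exactly $a$ of the positions $1,\dots,n$ follow the last cut.

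Deleting the cuts divides these positions into segments, which correspond to the terms of (3). Upper ports face peaks and lower ports face valleys. Assign each piece a segment, giving each filler its own and each other piece one of its type. The *word* of a nonterminal piece consists of the letters between its two cuts. All $Z$ pieces have the same word, and likewise all $U$ pieces and all $L$ pieces.

Each such word consists of an arm, a *core* and another arm. Arms have at most 8 letters, so by (T2) the core has more than $c$ letters.

*The order.* A piece receives one element for each position of its segment. Two of these are comparable exactly when they lie in a common run, and then they are ordered as that run prescribes. This order is two-dimensional. For the first linear order, list the positions from left to right and reverse each descending run. For the second, list them from right to left and reverse each ascending run.

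Use these linear orders as coordinates to place the $h$-th piece of the line in the open unit square centred at $(h,-h)$. A connector covering pieces $i,\dots,j$ becomes the single point

$$\left(j+\tfrac12,\,-i+\tfrac12\right)\ \text{if upper},\qquad \left(i-\tfrac12,\,-j-\tfrac12\right)\ \text{if lower}.$$

Replace coordinates by ranks, breaking ties between connectors arbitrarily. The order has $n$ elements. Different pieces are incomparable. An upper connector is above, and a lower connector below, all elements of the pieces it covers. Connectors are incomparable with all other pieces.

A regular tour gives a $w$-listing, by listing each piece in the order of its positions. By Lemma 3, it remains to show that every $w$-listing gives a tour. Fix a $w$-listing.

*Step 1: pieces are traversed whole.* There is one more piece than there are connectors. Deleting the connectors from the listing leaves intervals that each lie within one piece. Hence each piece is a single interval, and pieces alternate with connectors.

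By Lemma 3(i), the terminals are the first and last intervals. Both have $a$ elements. So the listing, from its first connector to its last, spells

$$y=w_{a+1}\cdots w_{n-a-1}.$$

This is also the concatenation of the words of the nonterminal pieces in scheduled order. We compare these two descriptions of $y$, calling them *actual* and *intended*.

Consider a turn in the core of a piece, including the two turns that bound the core. Its element separates the comparability graph of the piece into two nonempty components. The listing must traverse one component, then this element, and then the other component. It therefore meets these turns in their natural order or in reverse. Each is maximal or minimal in the piece, and so is a peak or a valley of the listing, as intended.

The connectors are also turns of the listing. Thus the actual word splits, at turns, into *sections*, one for each arm and one for each run of a core. Every section has its intended length, although its inner elements may be permuted. A core section joins a peak to a valley, so it has an odd number of runs.

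*Step 2: cores are read correctly.* Give a run of length $q$ the weight $g(q)=2$ if $q-1$ is the key of a bent arm at a mark of $u$, and $g(q)=1$ otherwise. Every section of length $q$ has intended total weight $g(q)$. For a single run this is immediate. For a bent arm, (T3) gives

$$g(1)+g(q-1)=2=g(q).$$

The actual weight of a section is $g(q)$ if it has one run, and at least $2\ge g(q)$ if it has two. It exceeds $g(q)$ if the section has three or more runs. Both totals equal the weight of $y$, so no section has three or more runs. Each core section is therefore a single run. Hence a core $v$ is read as $v$ or as $v^*$.

*Step 3: bent arms stay bent.* In the intended description, a factor of length at most $c$ that meets an arm lies inside a copy of $u$, by (T2). By (T1), all occurrences in $y$ of words of $\mathcal W$ therefore lie inside cores. Since $\mathcal W=\mathcal W^*$, Step 2 shows that the actual cores already contain this same total number of occurrences.

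Suppose that the section of a bent arm were a single run. The direction of this run is fixed by the turn bounding the core. So the arm and the core are read, forwards or backwards, with just the letter next to the connector changed. By (T4), this produces an occurrence of a word of $\mathcal W$ containing that letter; it fits within the arm and the core because the core has more than $c$ letters. This is one occurrence too many.

*Step 4: ports are respected.* By Step 3, every section has at least its intended number of runs. Both totals equal the number of runs of $y$, so equality holds for each section.

An arm starts at a core turn of the intended kind, and peaks and valleys alternate. The connector at its other end is therefore a peak exactly when the corresponding port is upper. A connector at a peak is an upper connector, and one at a valley is a lower connector. Together with Lemma 3(i), this shows that every connector joins ports of its own side on pieces that it covers. The listing gives a tour. ■

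### 3.3 Combining the Two Cases

**Proof of Proposition 3.** From $\varphi$ compute an equivalent chain partition instance with parameter $M$. By Lemmas 2 and 3, also compute an equivalent selection instance and its network, with parameter $Q$. Put $\Lambda=M(6M+1)$, and choose the polynomial $T$ so that

$$T(s)\ge C\,(\Lambda+2^C Q)$$

for all formulas of length $s$.

If $w_1\cdots w_{N-1}$ has at least $\Lambda$ runs of length at least 8, apply Lemma 1. Otherwise form $\Lambda+2^CQ$ disjoint groups of $C$ consecutive runs. At least $2^CQ$ groups contain only runs of length at most 7, and $Q$ of these begin with the same $C$ letters. Lemma 4 gives $Q$ disjoint copies of one template, and Lemma 5 completes the reduction. ■

## 4 Conclusions

We have shown that $w$-OPSM on rank matrices is NP-complete as soon as the number of rows and the number of turns together grow polynomially. Under (H), no other case is NP-hard. When the turns alone grow polynomially, two rows suffice, whereas one row is trivial. For these patterns, finding a submatrix of largest area is also NP-hard with two rows, since our instances ask whether the area $2n$ is attainable. Unless P = NP, the polynomial algorithm of [11] for a fixed number of rows therefore extends to no nonconstant periodic pattern.

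Our reductions give no constant approximation gap, and it would be interesting to know how well the two-row problem can be approximated. We also leave open the case of a single row with tied entries.
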